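# The Price of Incoherence in Spectral Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard compressive sensing (CS) needs a dictionary that both sparsifies the signal and is well conditioned on sparse vectors. For sums of sinusoids with arbitrary frequencies, the discrete Fourier transform (DFT) basis lacks the first property and redundant DFT frames lack the second. In this paper, we ask how well *any* dictionary can combine the two. We construct an orthonormal basis, a DFT followed by a multiwavelet transform, in which every length-$N$ sum of $K$ sinusoids is approximated to a prescribed relative error $\epsilon$ by $O(K\log^2(1/\epsilon))$ terms. The basis depends only on $N$ and $\epsilon$, and no frequency separation is assumed. We then show that redundancy cannot improve this order. If $\epsilon$ is small and $N\ge K/\epsilon$, then every dictionary that achieves this accuracy with $L$ terms, and has restricted isometry constant at most $1/2$ at a sufficiently large constant multiple of $L$, has $L=\Omega(K\log^2(1/\epsilon))$. The number of atoms is unrestricted. Matching bounds are also given for all $N\ge4K\log(1/\epsilon)$.

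*Keywords:* compressive sensing, basis mismatch, redundant frames, restricted isometry, nonlinear approximation

## 1. Introduction

In *compressive sensing* (CS) [1, 2], a signal $\mathbf x\in\mathbb C^N$ is recovered from $M<N$ linear measurements $\mathbf y=\Phi\mathbf x$. The standard theory asks two things of the dictionary $\Psi$ that represents the signal. The signal should be close to a combination of a few columns, or *atoms*, and every small set of atoms should be nearly orthonormal.

These demands conflict for the class $\mathcal F_K$ of *frequency-sparse* signals
$$\mathbf x[t]=\sum_{k=1}^K a_ke^{j\omega_kt},\qquad 0\le t<N,\quad a_k\in\mathbb C,\quad\omega_k\in\mathbb R.\tag{1}$$
In the discrete Fourier transform (DFT) basis, one long sinusoid halfway between two bins needs on the order of $\epsilon^{-2}$ terms to reach relative error $\epsilon$. In a DFT frame with redundancy of order $1/\epsilon$ it needs only one term, but neighboring atoms are almost parallel. Duarte and Baraniuk [3] described this tradeoff (see also [4]). Their response was to keep the frame and forbid coherent atoms from being used together.

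Is the tradeoff a defect of DFT frames, or is it forced by the signals? We answer by optimizing over all dictionaries. Put $\Lambda=\log(1/\epsilon)$ and
$$L_\star=K\Lambda\,\min\Big\{\Lambda,\ \log\Big(2+\frac N{K\Lambda}\Big)\Big\}.\tag{2}$$
In Section 3 we construct an orthonormal basis in which $O(L_\star)$ terms approximate every signal in $\mathcal F_K$ to relative error $\epsilon$. In Section 4 we prove, for small $\epsilon$ and $N\ge4K\Lambda$, that no dictionary with the restricted isometry property (RIP) does better by more than a constant factor. The RIP is needed only at a fixed, large multiple of the number of terms used. For long signals, incoherence therefore costs $\Theta(\log^2(1/\epsilon))$ atoms per sinusoid.

Each half has its own difficulty. In the upper bound the error is relative to $\|\mathbf x\|_2$, which can be arbitrarily small compared with the amplitudes when frequencies nearly collide. The sinusoids cannot be approximated one at a time, so we use filters that reproduce all of them at once.

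In the lower bound the dictionary may be arbitrarily redundant, so the coefficients of a sinusoid need not depend analytically on its frequency. We show that the RIP restores enough analyticity to pass from real to complex frequencies. A dictionary that sparsifies sinusoids must then sparsify a whole range of *damped* sinusoids on one small support, and a dimension count finishes the proof. Section 5 discusses earlier work.

## 2. Background

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Sparse approximation

A dictionary is a complex matrix $\Psi$ with $N$ rows and any finite number of columns. The best $L$-term approximation error is
$$\sigma_L(\mathbf x;\Psi)=\min_{\|\theta\|_0\le L}\|\mathbf x-\Psi\theta\|_2 .$$
For a set $\Omega$ of atoms and a vector or matrix $\mathbf X$, we write $\operatorname{dist}(\mathbf X,\Omega)=\min_\Theta\|\mathbf X-\Psi_\Omega\Theta\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

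### 2.2. Compressive sensing

**Definition 1.** *The restricted isometry constant $\delta_S(\Psi)$ is the least $\delta\ge0$ such that $\big|\|\Psi\theta\|_2^2-\|\theta\|_2^2\big|\le\delta\|\theta\|_2^2$ whenever $\|\theta\|_0\le S$.*

An orthonormal basis has $\delta_S=0$ for every $S$. For unit-norm atoms, the coherence $\mu(\Psi)$ is the largest modulus of an inner product of distinct atoms, and Geršgorin's theorem gives $\delta_S\le(S-1)\mu(\Psi)$. We also have $\delta_{kL}\le k\delta_{2L}$ for positive integers $k$ [5].

### 2.3. Reproducing filters

Let $\mathbf F$ be the unitary DFT. A trigonometric polynomial $G(\omega)=\sum_ug_ue^{ju\omega}$ acts on signals by
$$(G\star\mathbf x)[t]=\sum_ug_u\,\mathbf x[(t+u)\bmod N].$$
This multiplies $(\mathbf{Fx})[l]$ by $G(2\pi l/N)$. If $G(\omega_k)=1$ for every frequency in (1), then $(G\star\mathbf x)[t]=\mathbf x[t]$ wherever the sum does not wrap around.

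Let $\mathbf e_n(\omega)=n^{-1/2}(e^{j\omega t})_{0\le t<n}$, and let $\mathbf P_n$ be the orthogonal projector onto the span of the $\mathbf e_n(\omega_k)$. Then $H_n(\omega)=\|\mathbf P_n\mathbf e_n(\omega)\|_2^2$ is a trigonometric polynomial of degree less than $n$, and
$$0\le H_n\le1,\qquad H_n(\omega_k)=1,\qquad\frac1{2\pi}\int_0^{2\pi}H_n=\frac{\operatorname{tr}\mathbf P_n}n\le\frac Kn.\tag{3}$$
The function $1/(1-H_n)$ is the MUSIC pseudospectrum [6]. The use of $H_n$ as a reproducing filter is due to Ostrovskii [7, Proposition 2.1].

## 3. A Sparsifying Basis for Frequency-Sparse Signals

### 3.1. Multiwavelets on the DFT bins

Spectral leakage decays slowly, but it varies smoothly from bin to bin. We therefore apply the discrete multiwavelets of [8] to the DFT coefficients.

Fix an integer $m\ge35$, and let $D\ge0$ be the least integer with $N\le m2^D$. For $0\le d\le D$, the *blocks of depth $d$* are the sets
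$$\{l\in\mathbb Z:\ i\le2^dl/N<i+1\},\qquad0\le i<2^d.$$
Let $\mathcal V_d\subset\mathbb C^N$ consist of the vectors that agree with a polynomial of degree less than $m$ on each such block. Then $\mathcal V_0\subset\dots\subset\mathcal V_D=\mathbb C^N$. The space $\mathcal V_{d+1}\ominus\mathcal V_d$ has an orthonormal basis with at most $m$ vectors supported on each block of depth $d$.

Collect these vectors for all $d<D$, add an orthonormal basis of $\mathcal V_0$, and apply $\mathbf F^{-1}$. We denote the resulting orthonormal basis by $\mathbf W_m$. Its coefficients are computed by an FFT followed by one orthogonal matrix of size at most $2m$ per block. After precomputation, this takes $O(N\log N+Nm)$ operations.

Call $\mathbf z$ an *edge signal of width $n$*, where $0\le n\le N/2$, if $\mathbf z[t]=0$ for $n\le t<N-n$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $d<D$.*

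*(a) The depth-$d$ coefficients of an edge signal $\mathbf z$ of width $n$ have $\ell_2$ norm at most $\big(35n/(m2^d)\big)^m\|\mathbf z\|_2$.*

*(b) The depth-$d$ coefficients of any $\mathbf z$ have $\ell_1$ norm at most $16m^2(2^d/N)^{1/2}\|\mathbf{Fz}\|_1$.*

### 3.2. Two decompositions

Powers of the filter (3) show that only $O(K)$ blocks matter at any one depth.

**Lemma 2.** *Let $\mathbf x\in\mathcal F_K$ have unit norm, and let $d<D$. Outside at most $512K$ blocks, the depth-$d$ coefficients of $\mathbf x$ have $\ell_2$ norm at most $2^{1-m}$.*

Using Lemma 2 at every depth would cost a factor of $\log N$. For long blocks we use an almost one-sided filter instead.

**Lemma 3.** *Let $\mathbf x\in\mathcal F_K$ have unit norm, let $N\ge8K$, and let $1\le n\le N/4$ be an integer. There is a signal $\mathbf z$ such that $\mathbf x-\mathbf z$ is an edge signal of width $n-1$ and*
$$\|\mathbf z\|_2\le4,\qquad\|\mathbf{Fz}\|_1\le C\sqrt K\,(N/n)^{1/4}\log(2N/n).$$

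These lemmas are proved in Appendices B and C. What matters is that the exponent $1/4$ in Lemma 3 is smaller than the exponent $1/2$ in Lemma 1(b).

### 3.3. Approximation guarantee

**Theorem 1.** *For every $N$ and $0<\epsilon\le1/2$ there is an $m=O(\Lambda)$ such that, for all $K\ge1$, all $\mathbf x\in\mathcal F_K$ and all $L\ge CL_\star$,*
$$\sigma_L(\mathbf x;\mathbf W_m)\le\epsilon\|\mathbf x\|_2 .$$

*Proof.* Normalize $\|\mathbf x\|_2=1$. If $N\le4Km$, keep every coefficient. Otherwise let $J$ be the number of depths $d<D$ with $2^d\ge K$. Since $2^d<N/m$ for $d<D$, we have $J\le1+\log_2(N/(Km))$.

Suppose first that $J\le10m$. At these $J$ depths keep the blocks given by Lemma 2. Keep all coefficients at the other depths and in $\mathcal V_0$. This uses at most $512KmJ+3Km$ terms and leaves an error of at most $2^{1-m}\sqrt{10m}$.

Suppose now that $J>10m$. Apply Lemma 2 at the $10m$ largest depths, and keep the coefficients in $\mathcal V_0$. At each remaining depth, $\tau=2^d/N$ is at most $2^{-10m}$. There we apply Lemma 3 with $n=\lceil N\tau^{3/2}\rceil$, so that $N/n\le\tau^{-3/2}$ and $n-1\le2^d\tau^{1/2}$. By Lemma 1, the depth-$d$ coefficient vector splits as $\theta_d'+\theta_d''$, where
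$$\|\theta_d'\|_1\le Cm^2\sqrt K\,\tau^{1/8}\log(1/\tau)\le Cm^2\sqrt K\,\tau^{1/10},\qquad\|\theta_d''\|_2\le5\tau^{1/2}.$$
Concatenating over these depths gives $\|\theta'\|_1\le Cm^22^{-m}\sqrt K$ and $\|\theta''\|_2\le C2^{-m}$. Keep the positions of the $K$ largest entries of $\theta'$. Its other entries have $\ell_2$ norm at most $\|\theta'\|_1/\sqrt K$. In total we have kept $O(Km^2)$ terms.

In both cases the error is at most $Cm^22^{-m}$. This is at most $\epsilon$ when $m$ is a large enough multiple of $\Lambda$, and the number of terms is then $O(L_\star)$. □

### 3.4. Required number of CS measurements

Theorem 1 lets us use iterative hard thresholding (IHT) without modification.

**Corollary 1.** *Take $\epsilon$ and $m$ as in Theorem 1, and let $CL_\star\le L\le N$. Let $\Phi\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries, with $M\ge CL\log(eN/L)$. For each fixed $\mathbf x\in\mathcal F_K$, with probability at least $1-Ce^{-cM}$, running $O(\Lambda)$ iterations of $L$-sparse IHT in the basis $\mathbf W_m$ on $\mathbf y=\Phi\mathbf x+\mathbf n$ gives*
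$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C(\epsilon\|\mathbf x\|_2+\|\mathbf n\|_2).$$

*Proof.* Write $\mathbf x=\mathbf W_m\theta+\mathbf r$, where $\theta$ holds the $L$ largest coefficients. With the stated probability, $\delta_{3L}(\Phi\mathbf W_m)<1/\sqrt{32}$ and $\|\Phi\mathbf r\|_2\le2\|\mathbf r\|_2$ [9]. Under this RIP condition, the $i$th IHT iterate is within $2^{-i}\|\theta\|_2+C\|\Phi\mathbf r+\mathbf n\|_2$ of $\theta$ [10]. □

## 4. The Limits of Incoherent Dictionaries

### 4.1. Three consequences of the RIP

The first lemma finds one support for a subspace whose vectors are individually sparse.

**Lemma 4.** *Let $\delta_{9L}(\Psi)\le1/2$. Let $\mathbf X$ have $p$ columns, and suppose that $\sigma_L(\mathbf x;\Psi)\le\epsilon\|\mathbf x\|_2$ for every $\mathbf x$ in its range. Then $\operatorname{dist}(\mathbf X,\Omega)\le(2p)^4\epsilon\|\mathbf X\|_F$ for some $\Omega$ with $|\Omega|\le4L$.*

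The second is the main step. It carries sparsity from real frequencies $\omega$ to complex frequencies $\zeta=\omega+j\gamma$, on a support that does not depend on the damping $\gamma$.

**Lemma 5.** *There are an integer $C_1\ge2$ and a number $\eta_0>0$, both absolute, with the following property. Let $\delta_{C_1L}(\Psi)\le1/2$, $0<\eta\le\eta_0$ and $n\ge1$. Let $\mathbf X(\zeta)=\sum_{s=0}^n\mathbf X_se^{js\zeta}$ be matrix valued. Suppose that for each real $\omega$ we have $\|\mathbf X(\omega)\|_F\le1$, and $\operatorname{dist}(\mathbf X(\omega),\Omega)\le\eta$ for some set $\Omega$ of at most $L$ atoms.*

*Then for at least half of all $\omega\in[0,2\pi)$, by measure, there is a set $\Gamma_\omega$ of at most $C_1L$ atoms such that*
$$\operatorname{dist}(\mathbf X(\omega+j\gamma),\Gamma_\omega)\le\eta^{1/2}\qquad\text{for all }0<\gamma\le\frac1{n\eta}.$$

The third is a dimension count that does not depend on the number of atoms.

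**Lemma 6.** *Let $\delta_{2L}(\Psi)\le1/2$, and let $V\subset\mathbb C^N$ be a subspace. If at least half of the unit vectors $\mathbf x\in V$, by uniform measure, satisfy $\sigma_L(\mathbf x;\Psi)\le1/100$, then $\dim V\le CL$.*

The proofs are in Appendices D, E and F.

### 4.2. Required number of atoms

**Theorem 2.** *There are absolute constants $C_0,c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $N\ge4K\Lambda$. If a dictionary satisfies $\delta_{C_0L}(\Psi)\le1/2$ and*
$$\sigma_L(\mathbf x;\Psi)\le\epsilon\|\mathbf x\|_2\qquad\text{for all }\mathbf x\in\mathcal F_K,\tag{4}$$
*then $L\ge cL_\star$.*

*Proof.* We take $C_0=8C_1$ and $\epsilon_0$ sufficiently small.

*Step 1: a family of signals.* Let $n=\lfloor N/K\rfloor$. Define the $N\times K$ matrix $\mathbf U(\zeta)$ whose column $r$, $0\le r<K$, has entry $e^{js\zeta}$ at each position $t=r+Ks$ and zeros elsewhere. The columns have disjoint supports of size $n$ or $n+1$. For real $\omega$, every vector in the range of $\mathbf U(\omega)$ is $e^{jt\omega/K}$ times a $K$-periodic sequence, and so belongs to $\mathcal F_K$.

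*Step 2: independent damping rates.* Put
$$R=\min\{n/\Lambda,\ \epsilon^{-1/4}\}\ge3,\qquad h=4\pi^2/\Lambda,\qquad p=\lceil h^{-1}\log(0.9R)\rceil .$$
Then $p\le\Lambda^2$ and $Kp\ge cL_\star$. Define $\gamma_1=\Lambda/n$ and $\tanh(\gamma_i/2)=e^{(i-1)h}\tanh(\gamma_1/2)$ for $i\le p$. Since $R\Lambda/n\le1$ and $0.9u\le\tanh u\le u$ on $[0,1/2]$, every $\gamma_i$ lies in $[\Lambda/n,R\Lambda/n]$.

Let $\xi_i=e^{-\gamma_i}$, and let $\mathbf G$ be the Gram matrix of the unit vectors $(1-\xi_i^2)^{1/2}(\xi_i^s)_{s\ge0}$. Cauchy's determinant formula gives
$$(\mathbf G^{-1})_{ii}=\prod_{k\ne i}\Big(\frac{1-\xi_i\xi_k}{\xi_i-\xi_k}\Big)^2=\prod_{k\ne i}\coth^2\frac{|i-k|h}2\le e^{\pi^2/h}=\epsilon^{-1/4}.$$
The inequality compares a sum with $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. Thus $\lambda_{\min}(\mathbf G)\ge\epsilon^{1/4}/p$. Truncating the vectors to $n$ or more entries changes each Gram entry by at most $e^{-2n\gamma_1}=\epsilon^2$. The least eigenvalue therefore remains at least $\epsilon^{1/4}/(2p)$.

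For $\mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_p]\in\mathbb C^{K\times p}$, set
$$\mathcal S_\omega\mathbf A=\sum_{i=1}^p\mathbf U(\omega+j\gamma_i)\mathbf a_i.$$
The map $\mathcal S_\omega$ is $\mathcal S_0$ followed by a diagonal unitary matrix. Since $1-\xi_i^2\le2R\Lambda/n$, we obtain
$$\|\mathcal S_\omega\mathbf A\|_2^2\ge\frac{n\,\epsilon^{1/2}}{4p\Lambda}\|\mathbf A\|_F^2.\tag{5}$$
In particular, the range of $\mathcal S_\omega$ has dimension $Kp$.

*Step 3: the damped signals are sparse.* Fix $\mathbf A\ne0$ and let $\mathbf X(\zeta)=\mathbf U(\zeta)\mathbf A/(\sqrt{2n}\,\|\mathbf A\|_F)$. For real $\omega$ we have $\|\mathbf X(\omega)\|_F\le1$. By (4) and Lemma 4, $\mathbf X(\omega)$ is within $(2p)^4\epsilon\le\epsilon^{3/4}$ of the span of at most $4L$ atoms.

Apply Lemma 5 with $4L$ in place of $L$ and $\eta=\epsilon^{3/4}$. All the $\gamma_i$ are at most $1/(n\eta)$. Hence, for at least half of all $\omega$,
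$$\sigma_{4C_1L}(\mathcal S_\omega\mathbf A;\Psi)\le p\,\epsilon^{3/8}\sqrt{2n}\,\|\mathbf A\|_F\le\sqrt{8p^3\Lambda}\;\epsilon^{1/8}\|\mathcal S_\omega\mathbf A\|_2\le\frac{\|\mathcal S_\omega\mathbf A\|_2}{100},\tag{6}$$
where the second inequality is (5).

*Step 4: counting dimensions.* Draw $\mathbf A$ so that $\mathcal S_0\mathbf A$ is uniform on the unit sphere of the range of $\mathcal S_0$. Then $\mathcal S_\omega\mathbf A$ is uniform on the unit sphere of the range of $\mathcal S_\omega$, for every $\omega$. By Fubini's theorem, there is an $\omega$ for which (6) holds with probability at least $1/2$. Lemma 6, with $4C_1L$ in place of $L$, gives $Kp\le CL$. □

By Section 2.2, the RIP hypothesis holds whenever $\delta_{2L}(\Psi)\le1/(2C_0)$. For unit-norm atoms it also holds whenever $\mu(\Psi)\le1/(2C_0L)$. The latter condition gives a tradeoff that applies to every dictionary.

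**Corollary 2.** *Let $0<\epsilon\le\epsilon_0$ and $N\ge4K\Lambda$. Any dictionary with unit-norm atoms that satisfies (4) has*
$$L\ge c\min\{1/\mu(\Psi),\ L_\star\}.$$

## 5. Related Work and Extensions

Work on basis mismatch has mostly analyzed a given dictionary [3, 4], allowed coherent dictionaries [11], or dispensed with dictionaries [12, 13]. In particular, Hankel nuclear-norm minimization recovers a signal in $\mathcal F_K$ from $O(K\log^2N)$ Gaussian measurements without separation [13]. Corollary 1 gives only approximate recovery, but it does so by ordinary thresholding in a fixed basis. We know of no earlier lower bound for this signal class that covers all redundant dictionaries with the RIP.

Relative-error approximation without separation was studied in continuous time by Chen, Kane, Price and Song [14]. Cai, Chen, Shao and Wang [15] reduced their exponentially fine frequency grid to a polynomially fine one, still using $K$ terms. The resulting dictionary is highly coherent. An approximation by multiband signals occupying $\widetilde O(K^2)$ bins is obtained in [16], using the extrapolation bound of [17]. Theorem 1 achieves linear dependence on $K$ with orthonormal atoms.

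For $K=1$, Theorem 1 is essentially the classical wavelet compression of the Cauchy kernel [8, 18]. For general $K$, a continuous analogue with algebraic rates is Pekarskii's inequality for rational functions [19]. Autoconvolution of reproducing filters goes back to Juditsky and Nemirovski; see the account in [7]. Lemma 3 lies between the interior and endpoint estimates for exponential sums in [20].

In the lower bound, the geometric spacing of the damping rates follows Newman [21], and analytic weights are a standard device of complex interpolation. The new step is the simultaneous pruning in Appendix E, which keeps the supports of size $O(L)$ across all scales.

We have not optimized constants, and $C_0$ is very large. It remains open whether Theorem 2 holds under $\delta_{2L}\le1/2$ alone. Another question is whether one basis can be optimal for all $\epsilon$ at once.

## 6. Conclusions

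For small $\epsilon$ and $N\ge K/\epsilon$, the best sparsity that a dictionary with $\delta_{C_0L}\le1/2$ can offer for $K$ arbitrary sinusoids is $L=\Theta(K\log^2(1/\epsilon))$. An orthonormal basis with a fast transform attains it. The slow decay of DFT coefficients can thus be removed with no redundancy at all. Any further gain in order requires giving up this RIP condition, as the coherent frames of [3] do.

## Appendix A. Proof of Lemma 1

(a) Index the support of $\mathbf z$ by $-n\le t<n$, modulo $N$. Then $(\mathbf{Fz})[l]=Z(l/N)$, where $Z(u)=N^{-1/2}\sum_t\mathbf z[t]e^{-2\pi jtu}$. By Parseval's identity,
$$\int_0^1|Z^{(m)}|^2\le(2\pi n)^{2m}\|\mathbf z\|_2^2/N.$$
On a dyadic interval $I$ of length $2^{-d}$, the Taylor polynomial of degree $m-1$ approximates $Z$ to within $2^{-d(m-1/2)}\|Z^{(m)}\|_{L^2(I)}/(m-1)!$. The interval contains at most $2N2^{-d}$ sample points. Summing over $I$, the distance from $\mathbf{Fz}$ to $\mathcal V_d$ is at most
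$$\sqrt2\,\frac{(2\pi n2^{-d})^m}{(m-1)!}\|\mathbf z\|_2\le\Big(\frac{35n}{m2^d}\Big)^m\|\mathbf z\|_2 .$$
Here we used $m!\ge(m/e)^m$ and $\sqrt2\,m\le2^m$. The depth-$d$ basis vectors are orthogonal to $\mathcal V_d$, so (a) follows.

(b) A polynomial $P$ of degree less than $m$, sampled at $q$ consecutive integers, satisfies $\|P\|_\infty^2\le64m^2\|P\|_2^2/q$. This is trivial for $q\le64m^2$. For larger $q$, Markov's inequality shows that $|P|$ is at least half of its maximum over the real interval on a subinterval of length $(q-1)/(4m^2)$. That subinterval contains at least $q/(16m^2)$ integers, which proves the bound.

Each block of depth $d+1$ has at least $N2^{-d}/4$ points. The DFT of each depth-$d$ atom therefore has entries of modulus at most $16m(2^d/N)^{1/2}$. Each bin meets at most $m$ such atoms. □

## Appendix B. Proof of Lemma 2

For $d<7$ there are fewer than $128$ blocks, and there is nothing to prove. Otherwise put $n=2^{d-7}$ and $H=H_n$. Each block corresponds to a frequency arc of length $2\pi2^{-d}$. Call the block *bad* if $H>1/2$ somewhere on its arc.

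Bernstein's inequality gives $|H'|\le n/2$, so $H>1/4$ on the whole arc of a bad block. By (3), there are at most $4\cdot2^dK/n=512K$ bad blocks.

Let $\mathbf z=H^m\star\mathbf x$. Outside the bad blocks, $\mathbf{Fz}$ has norm at most $2^{-m}$. Since $H^m(\omega_k)=1$ and $0\le H^m\le1$, the difference $\mathbf x-\mathbf z$ is an edge signal of width $mn$ and norm at most $1$. By Lemma 1(a), its depth-$d$ coefficients have norm at most $(35/128)^m\le2^{-m}$. □

## Appendix C. Proof of Lemma 3

Let $T=\lfloor N/4\rfloor\ge2K$ and $H=H_T$. By the Fejér–Riesz theorem, $1-H=|B|^2$ on the real line, where $B(\zeta)=\sum_{s=0}^{T-1}b_se^{js\zeta}$ has no zeros in the open upper half-plane. We have $B(\omega_k)=0$. Also $|B|\le1$ in the upper half-plane, and $|B(\zeta)|\le e^{T|\operatorname{Im}\zeta|}$ in the lower one. We first show that
$$\int_0^{2\pi}\big(1-|B(\omega+j\gamma)|^2\big)\,d\omega\le CK\sqrt{\gamma/T}\qquad\text{for }\gamma\ge1/T.\tag{C.1}$$

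The function $u=-\log|B|\ge0$ is the Poisson integral of its boundary values. By (3), the set $\{H>1/2\}$ is not the whole circle, and it is a union of open arcs of total length at most $4\pi K/T$. Off these arcs, $u\le H$.

Consider one arc $I=(a,a+\ell)$ and put $\nu_I=\int_Iu$. On the top quarter of the circle $|\zeta-a|=\ell$, the Poisson formula gives $u\ge\nu_I/(18\ell)$. Since $|B(a)|^2=1/2$, the sub-mean inequality for $\log|B|$ on this circle yields
$$-\tfrac12\log2\le T\ell-\frac{\nu_I}{72\ell},\qquad\text{so}\qquad\nu_I\le72\ell(T\ell+1).$$

Let $u_I$ be the half-plane Poisson integral of $u\mathbf 1_I$ at height $\gamma$. If $T\ell\le1$, then $\int_{\mathbb R}2u_I=2\nu_I\le C\ell$. If $T\ell>1$, we use $u_I\le\gamma\nu_I/(\pi r^2)$ at distance $r$ from $I$. Splitting at $r=\sqrt{\gamma\nu_I}$ gives
$$\int_{\mathbb R}\min\{1,2u_I\}\le\ell+4\sqrt{\gamma\nu_I}\le C\ell\sqrt{\gamma T}.$$
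Now $1-|B|^2\le\min\{1,2u\}$, and $\min\{1,\cdot\}$ is subadditive. Summing over the arcs and their periodic translates, and adding at most $2\int_0^{2\pi}H$ for their complement, proves (C.1).

Let $B_n(\omega)=\sum_s(1-s/n)_+b_se^{js\omega}$. This is a Fejér mean of $B$, so $|B_n|\le1$. Define
$$G=1-B\overline{B_n}=H+B\,\overline{(B-B_n)}.$$
Then $G(\omega_k)=1$ and $|G|\le2$, and the coefficients $g_s$ of $G$ are supported on $-n<s<T$. Since $\min\{1,s/n\}^2\le2(1-e^{-2s/n})$, Parseval's identity, (3) and (C.1) with $\gamma=1/n$ give
$$\sum_s|g_s|^2\le\frac{2K}T+4\sum_s(1-e^{-2s/n})|b_s|^2\le\frac{CK}{\sqrt{nT}}.$$

Put $\mathbf z^+=G\star\mathbf x$ and $\mathbf z^-=\overline G\star\mathbf x$. Both have norm at most $2$. By the Cauchy–Schwarz inequality,
$$\|\mathbf{Fz}^\pm\|_1\le\Big(N\sum_s|g_s|^2\Big)^{1/2}\le C\sqrt K\,(N/n)^{1/4}.$$
Moreover, $\mathbf z^+=\mathbf x$ on $[n-1,N-T]$ and $\mathbf z^-=\mathbf x$ on $[T-1,N-n]$.

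Let $\chi$ be the average of the cyclic shifts of $\mathbf 1_{[0,N/2)}$ by $0,\dots,n-1$. Then $\mathbf z=\chi\mathbf z^++(1-\chi)\mathbf z^-$ equals $\mathbf x$ on $[n-1,N-n]$, and $\|\mathbf z\|_2\le4$. For $0<|k|\le N/2$, the coefficient of $e^{2\pi jkt/N}$ in $\chi$ has modulus at most $|k|^{-1}\min\{1,N/(n|k|)\}$. Multiplication by $\chi$ or $1-\chi$ therefore increases the $\ell_1$ norm of the DFT by a factor of at most $C\log(2N/n)$. □

## Appendix D. Proof of Lemma 4

We show by induction that relative error $\epsilon_k=11^k\epsilon$ is attainable for at most $2^k$ columns. This suffices, since $11^{\lceil\log_2p\rceil}\le(2p)^4$. The case $k=0$ is the hypothesis.

Let $\mathbf X$ have at most $2^{k+1}$ columns, with $\|\mathbf X\|_F=1$. Applying the claim to the two halves of $\mathbf X$ gives a matrix $\Theta$ with at most $8L$ nonzero rows and $\|\mathbf X-\Psi\Theta\|_F\le\epsilon_k$.

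Let $\mathbf g$ be a standard complex Gaussian vector, and let $\theta$ be the coefficient vector of a best $L$-term approximation of $\mathbf{Xg}$. The RIP gives
$$\|\Theta\mathbf g-\theta\|_2\le\sqrt2\,\big(\|(\mathbf X-\Psi\Theta)\mathbf g\|_2+\epsilon\|\mathbf{Xg}\|_2\big),$$
and so $\mathbb E\|\Theta\mathbf g-\theta\|_2^2\le8\epsilon_k^2$.

Let $v$ be the $4L$th largest squared row norm of $\Theta$, or zero if there are fewer rows. If $v>0$, then on average at least $4Le^{-1/4}\ge3L$ entries of $\Theta\mathbf g$ have squared modulus at least $v/4$. The vector $\theta$ is nonzero at no more than $L$ of them. Hence $Lv/2\le8\epsilon_k^2$.

The rows after the largest $4L$ thus have total squared norm at most $4Lv\le64\epsilon_k^2$. Deleting them leaves an error of at most $(1+8\sqrt{3/2})\epsilon_k\le11\epsilon_k$. □

## Appendix E. Proof of Lemma 5

All matrix norms are Frobenius norms. We use standard facts on subharmonic functions and Poisson integrals [22]. Put
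$$\lambda=\log(1/\eta),\qquad S=32L,\qquad\gamma_0=\frac{2\pi}{\lceil2\pi n/\eta\rceil}\in\Big[\frac\eta{2n},\frac\eta n\Big].$$
By Bernstein's inequality and the maximum principle, $\|\mathbf X\|\le1$ and $\|\mathbf X'\|\le n$ in the closed upper half-plane.

*Step 1: cells and an averaging operator.* Partition the upper half-plane into *base cells* $[i\gamma_0,(i+1)\gamma_0)\times(0,\gamma_0)$ and *upper cells* $[ih,(i+1)h)\times[h,2h)$, where $i\in\mathbb Z$ and $h=\gamma_0,2\gamma_0,4\gamma_0,\dots$

For an upper cell $Q$ with center $\zeta_Q$, let $\xi=(\zeta-\zeta_Q)/(\zeta-\overline{\zeta_Q})$. Then $|\xi|\le0.3$ on $Q$. Define the disc $D_Q=\{|\xi|<\rho\}$, where $1-\rho^2=0.91e^{-32}$. For $\zeta\in Q$, let $\mathsf Pf(\zeta)$ be the value at $\zeta$ of the harmonic extension of $f|_{\partial D_Q}$. This Markov operator has the following properties.

1. Harmonic functions are fixed by $\mathsf P$. If $f\ge0$, then Harnack's inequality gives $\sup_Q\mathsf Pf\le4\inf_Q\mathsf Pf$.
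2. The circle $\partial D_Q$ meets at most $C_2$ cells and stays above height $c\gamma_0$, with $C_2$ absolute. Indeed, its diameter and all its heights are comparable to the side of $Q$.
3. The function $\log\operatorname{Im}\zeta-\log(1-|\xi|^2)$ is harmonic. Hence $\mathsf P(\log\operatorname{Im})\le\log\operatorname{Im}-32$ on $Q$.

We take $C_1\ge32C_2$. Run the Markov chain with kernel $\mathsf P$ until the time $\tau$ at which it first enters a base cell. By properties 2 and 3 and optional stopping, every starting point of height at most $1/(n\eta)$ has
$$\mathbb E\tau\le\lambda/16+C.\tag{E.1}$$

*Step 2: local approximations.* A *state* consists of a set $\Omega_Q$ of at most $S$ atoms for each cell $Q$, a function $v$, and a function $\phi_b\ge0$ for each atom $b$. These functions are bounded, and continuous on each cell. We require that $\phi_b=0$ on $Q$ for $b\notin\Omega_Q$. We also require that for each $\zeta\in Q$, some $\Theta$ with nonzero rows only in $\Omega_Q$ satisfies
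$$\|\mathbf X(\zeta)-\Psi\Theta\|+\|e^{-\phi(\zeta)}\Theta\|\le e^{v(\zeta)}.\tag{E.2}$$
Here $e^{-\phi}$ is the diagonal matrix with entries $e^{-\phi_b}$. Thus $e^v$ bounds the error, and $\phi_b$ records how far row $b$ may exceed that bound.

The initial state is as follows. On upper cells take $\Omega_Q=\emptyset$ and $v=\phi_b=0$. On a base cell, take the set of at most $L$ atoms supplied by the hypothesis at its lower left corner, choosing these sets $2\pi$-periodically. There we put $\phi_b=\lambda$ for $b\in\Omega_Q$ and $v=\log(4\eta)$. The least-squares solution has error at most $(1+\sqrt2)\eta$ and norm at most $\sqrt2$, so (E.2) holds.

*Step 3: improving a state.* We leave the base cells unchanged and update all upper cells simultaneously. Fix an upper cell $Q$. Let $\Omega^*$ be the union of the sets belonging to the cells that meet $\partial D_Q$. Since $|\Omega^*|\le C_2S\le C_1L$, the RIP applies to it. The functions
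$$\Theta^*(\zeta)=\Psi_{\Omega^*}^\dagger\mathbf X(\zeta),\qquad\mathbf R(\zeta)=\mathbf X(\zeta)-\Psi_{\Omega^*}\Theta^*(\zeta)$$
are analytic. At a point of $\partial D_Q$, with $\Theta$ as in (E.2), we have
$$\|\mathbf R\|\le\|\mathbf X-\Psi\Theta\|,\qquad\|\Theta^*-\Theta\|\le\sqrt2\,\|\mathbf X-\Psi\Theta\|.$$
Therefore $\|\mathbf R\|+\|e^{-\phi}\Theta^*\|\le3e^v$ on $\partial D_Q$.

Choose $f_b$ analytic in $D_Q$ with real part equal to the harmonic extension of $\phi_b|_{\partial D_Q}$. The function $\|\mathbf R\|+\|e^{-f}\Theta^*\|$ is a norm of a bounded analytic function, so its logarithm is subharmonic. The boundary data have only finitely many discontinuities, and the maximum principle gives
$$\|\mathbf R\|+\|e^{-\mathsf P\phi}\Theta^*\|\le3e^{\mathsf Pv}\qquad\text{on }Q.\tag{E.3}$$

We now prune. Let $\kappa$ be the $(S+1)$th largest of the numbers $\sup_Q\mathsf P\phi_b$, or zero if there are at most $S$ atoms. On $Q$, define
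$$\Omega_Q'=\{b:\sup_Q\mathsf P\phi_b>\kappa\},\qquad\phi_b'=(\mathsf P\phi_b-\kappa)_+,\qquad v'=\mathsf Pv+\kappa+2.$$
Then $|\Omega_Q'|\le S$, and $\phi_b'=0$ for $b\notin\Omega_Q'$. Delete the rows of $\Theta^*$ outside $\Omega_Q'$. By the RIP and (E.3), the new left side of (E.2) is at most
$$\|\mathbf R\|+(1+\sqrt{3/2})\|e^{-\phi'}\Theta^*\|\le3(1+\sqrt{3/2})e^{\mathsf Pv+\kappa}\le e^{v'}.$$
The primed objects therefore form a state.

*Step 4: the cost of pruning.* Consider the potential
$$\Xi=v+\frac4S\sum_b\phi_b.$$
If $\kappa>0$, then by property 1 at least $S$ atoms have $\mathsf P\phi_b\ge\kappa/4$ throughout $Q$. Pruning lowers each of these functions by at least $\kappa/4$. This pays for the increase of $v$ by $\kappa$, and so
$$\Xi'\le\mathsf P\Xi+2\qquad\text{on the upper cells.}$$

On base cells $\Xi\le-7\lambda/8+\log4$, and initially $\Xi=0$ on upper cells. After $k$ updates we thus have
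$$v\le\Xi\le(-7\lambda/8+\log4)\Pr(\tau\le k)+2\,\mathbb E\tau.$$
By (E.1) and $\Pr(\tau>k)\le\mathbb E\tau/k$, a sufficiently large $k$ gives a state with
$$e^v\le C\eta^{3/4}\qquad\text{at all heights up to }1/(n\eta).\tag{E.4}$$

*Step 5: one support for all damping rates.* Let $E_b\subset\mathbb R$ be the union of the bottom sides of the base cells whose set contains $b$. Let $w_b$ be the Poisson integral of $\mathbf 1_{E_b}$. On those cells $w_b\ge1/4$, so initially $\phi_b\le4\lambda w_b$ everywhere. Every update preserves this inequality, because $\mathsf Pw_b=w_b$.

Define $\Gamma_\omega=\{b:\sup_{\gamma>0}w_b(\omega+j\gamma)>1/32\}$. The weak-type inequality for the radial maximal function gives
$$\int_0^{2\pi}|\Gamma_\omega|\,d\omega\le C\sum_b|E_b\cap[0,2\pi)|\le CL.$$
If $C_1$ is large enough, then $|\Gamma_\omega|\le C_1L$ for at least half of all $\omega$.

For $b\notin\Gamma_\omega$ we have $\phi_b(\omega+j\gamma)\le\lambda/8$. Delete these rows from the matrix $\Theta$ in (E.2). By (E.4) and the RIP, the resulting error is at most $C\eta^{5/8}$. This is at most $\eta^{1/2}$ when $\eta_0$ is small. □

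## Appendix F. Proof of Lemma 6

Let $q=\dim V$. We may assume $q\ge800L$. Let $\mathcal G$ be the set of unit vectors of $V$ with $\sigma_L\le1/100$. Choose best $L$-term coefficient vectors $\theta(\mathbf x)$ measurably, and let $\Omega(\mathbf x)$ be their supports.

Draw $\mathbf x$ and $\mathbf x'$ independently and uniformly from the unit sphere of $V$. The projection of $\mathbf x'$ onto the span of the atoms in $\Omega(\mathbf x)$ has mean squared norm at most $L/q\le1/800$. With probability at least $1/4-1/8$, therefore, both vectors lie in $\mathcal G$ and $\operatorname{dist}(\mathbf x',\Omega(\mathbf x))\ge0.99$. In that event, the RIP shows that $\theta(\mathbf x')$ has norm at least $3/4$ outside $\Omega(\mathbf x)$.

Now let $\Gamma$ contain each atom independently with probability $1/2$, and put
$$\mathcal G_1=\{\mathbf x\in\mathcal G:\Omega(\mathbf x)\subset\Gamma\},\qquad\mathcal G_2=\{\mathbf x\in\mathcal G:\|\theta(\mathbf x)_{\Gamma^c}\|_2\ge3/4\}.$$
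For a pair as above, $\Gamma$ contains $\Omega(\mathbf x)$ and avoids $\Omega(\mathbf x')\setminus\Omega(\mathbf x)$ with probability at least $4^{-L}$. Hence some $\Gamma$ satisfies $\Pr(\mathcal G_1)\Pr(\mathcal G_2)\ge4^{-L}/8$.

By the RIP, the distance between $\mathcal G_1$ and $\mathcal G_2$ is at least $3/(4\sqrt2)-2/100>1/2$. Concentration of measure on the sphere [23] implies that one of two such sets has measure at most $2e^{-cq}$. Thus $4^{-L}/8\le2e^{-cq}$, and $q\le CL$. □
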